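\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\tilde r}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent 20pt }

\title[Regularity of the Minimal Probability of Ruin]{Regularity of the Minimal Probability of Ruin\\ via a First-Order Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
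An individual whose consumption rate is a geometric Brownian motion invests in a Black--Scholes market so as to minimize her probability of lifetime ruin. We give a short proof of the theorem of Bayraktar and Young that this minimal probability is twice continuously differentiable, strictly monotone, strictly convex in wealth, attained by a feedback strategy, and the unique bounded classical solution of its Hamilton--Jacobi--Bellman equation. The solution comes from one scalar first-order equation with two explicit barriers. The proof covers all values of the parameters except a degenerate family, in which an adjusted Sharpe ratio vanishes and the hazard rate is below an adjusted interest rate. The original statement includes that family, but we show that there both strict convexity and the equation fail.

\medskip
\noindent{\bf MSC 2020 Classification:} Primary 93E20; Secondary 91G10, 34B40.

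\noindent{\bf JEL Classification:} G11, C61.
\end{abstract}

\maketitle

\section{Introduction and Motivation}\label{sec:1}

The purpose of this paper is to give an elementary proof of the main result, Theorem 2.1, of Bayraktar and Young (2011). That theorem concerns an individual who finances a random rate of consumption by trading one riskless and one risky asset. It asserts that her minimum probability of going bankrupt before she dies is strictly convex in wealth and is the classical solution of a Hamilton--Jacobi--Bellman (HJB) equation. Neither convexity nor smoothness is visible from the definition, and the equation is degenerate and has unbounded controls.

Bayraktar and Young reduce the problem to the ratio $z$ of wealth to consumption, cut it off at a level $M$, and identify the cut-off problem as the convex dual of a controller-and-stopper game. They treat the game with dynamic programming, a comparison theorem for viscosity solutions, smooth pasting, and approximation by bounded controls. A second viscosity and regularity argument then removes the cut-off.

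We keep their reduction to $z$ and replace the later steps by one observation. The reduced equation is quadratic in $f''$ and homogeneous in $f$. If we select the nonnegative root of the quadratic, then convexity is automatic, and $q=-f'/f$ satisfies a scalar first-order equation. This equation has a solution with
\[
\frac{\eps}{1+z}\le q(z)\le K,\qquad z>0,
\]
for explicit positive constants $\eps$ and $K$. For $f(z)=\exp(-\int_0^zq)$, the upper bound gives $f(0)=1$ and the lower bound gives $f(\infty)=0$. It\^o's formula identifies $f$ with the probability of ruin, and the second derivative test gives uniqueness. The only other tools are the standard existence and uniqueness theorems for ordinary and stochastic differential equations with locally Lipschitz coefficients.

The construction also shows that the original statement needs a small correction. It is true precisely under condition \eqref{eq:H} below, which can fail only on a hypersurface in the space of parameters. We prove the theorem under this condition and disprove it otherwise.

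The lifetime ruin problem with constant or proportional consumption was solved by Young (2004). The closest precedent for our substitution is Bayraktar and Young (2007), who use a Riccati equation for the ratio of the ruin probability to its derivative in a region where a borrowing constraint makes the HJB equation linear. Solving a one-dimensional Bellman equation for the second derivative is classical; see Krylov (1980, Chapter 1) and Strulovici and Szydlowski (2015), whose regularity theorems assume nondegenerate volatility. Trapping a solution between two curves is the antifunnel method of Hubbard and West (1991). For related problems, Bayraktar and Zhang (2015) construct a viscosity solution by Perron's method and then improve its regularity, and Bai and Miao (2026) use a dual stopping problem. We do not rely on any result of these works.

Section~\ref{sec:2} contains the model, the theorems, and the reduction to one variable. The proofs are in Section~\ref{sec:3}, which begins with an outline. Section~\ref{sec:4} is a brief summary.

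\section{The Optimal Control Problem and Its Reduction}\label{sec:2}

\subsection{Lifetime Ruin with Stochastic Consumption}\label{sec:2.1}

Fix $a,\mu\in\R$, positive numbers $b,\sigma,r,\la$, and $\rho\in(-1,1)$. Let $B^c$ and $B^S$ be standard Brownian motions with correlation $\rho$. If the amount $\pi_t$ is held in the risky asset, the consumption rate and wealth satisfy
\begin{align*}
dc_t&=c_t\,(a\,dt+b\,dB^c_t), & c_0&=c>0,\\
dW_t&=\big(rW_t+(\mu-r)\pi_t-c_t\big)\,dt+\sigma\pi_t\,dB^S_t, & W_0&=w\ge0.
\end{align*}
The set $\cA$ of admissible strategies consists of the processes $\pi$ that are progressively measurable for the augmented filtration of $(B^c,B^S)$ and satisfy $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. Ruin occurs at $\tau_0=\inf\{t\ge0:W_t\le0\}$. Death occurs at an exponential time $\tau_d$ of rate $\la$, independent of the Brownian motions. The minimum probability of lifetime ruin is
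\[
\psi(w,c)=\inf_{\pi\in\cA}\P(\tau_0<\tau_d)=\inf_{\pi\in\cA}\E\,e^{-\la\tau_0},\qquad (w,c)\in Q:=[0,\infty)\times(0,\infty).
\]

For $\pi\in\R$, put
\[
\cL^\pi v=-\la v+\big(rw-c+(\mu-r)\pi\big)v_w+ac\,v_c+\tfrac12\sigma^2\pi^2v_{ww}+\sigma\pi b\rho c\,v_{wc}+\tfrac12b^2c^2v_{cc}.
\]
With $Q^\circ=(0,\infty)^2$, the HJB equation and its boundary conditions are
\begin{equation}\label{eq:HJB}
\min_{\pi\in\R}\cL^\pi v=0\ \text{ on }Q^\circ,\qquad v(0,c)=1\ \text{ for }c>0,\qquad v(w,0+)=0\ \text{ for }w>0.
\end{equation}
Let $\cV$ be the set of bounded functions $v\in\cC(Q)\cap\cC^2(Q^\circ)$ with $v(0,\cdot)=1$. We will use the constants
\[
\theta=\frac{\mu-r}{\sigma}-b\rho,\qquad m=\frac{\theta^2}{2},\qquad \beta=\frac{b^2(1-\rho^2)}{2}>0,\qquad \tr=r-a+b^2+\theta b\rho .
\]

\begin{thm}\label{thm:main}
Assume that
\begin{equation}\label{eq:H}
\theta\ne0\quad\text{or}\quad\la\ge\tr .
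\end{equation}
\begin{itemize}
\item[(i)] We have $\psi\in\cC^2(Q)$, and $\psi_w<0$, $\psi_{ww}>0$, $\psi_c>0$ on $Q^\circ$.
\item[(ii)] The function $\psi$ is the unique solution of \eqref{eq:HJB} in $\cV$.
\item[(iii)] For each initial point in $Q^\circ$, the feedback rule
\begin{equation}\label{eq:pi}
\pi^*_t=-\frac{(\mu-r)\,\psi_w(W^*_t,c_t)+\sigma b\rho\,c_t\,\psi_{wc}(W^*_t,c_t)}{\sigma^2\,\psi_{ww}(W^*_t,c_t)},\qquad t<\tau_0,
\end{equation}
with $\pi^*_t=0$ for $t\ge\tau_0$, determines a unique wealth process $W^*$. The strategy $\pi^*$ is admissible and optimal.
\end{itemize}
\end{thm}

This is the theorem of Bayraktar and Young; the proof is in Sections~\ref{sec:3.2} and \ref{sec:3.3}. We have made its domain and its uniqueness class explicit. Remarks~\ref{rem:edge} and \ref{rem:bdd} show that in general one can neither extend differentiability to $c=0$ nor omit the growth restriction. Condition \eqref{eq:H} does not appear in their statement, but the next theorem, proved in Section~\ref{sec:3.4}, shows that it is necessary.

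\begin{thm}\label{thm:exc}
Assume that $\theta=0$ and $\la<\tr$. Then $\psi\in\cC^2(Q)$, and $\psi_w<0$, $\psi_{ww}\ge0$, $\psi_c>0$ on $Q^\circ$. However, there is a $z_0>0$ such that $\psi_{ww}=0$ and $\min_\pi\cL^\pi\psi>0$ whenever $0<w<z_0c$. In particular, $\psi$ is not strictly convex in $w$ and does not solve \eqref{eq:HJB}.
\end{thm}

\subsection{Reduction to One Variable}\label{sec:2.2}

Following Bayraktar and Young (2011), change the state and the control to
\begin{equation}\label{eq:change}
z=\frac wc,\qquad \alpha=\frac{\sigma\pi}{c}-b\rho z .
\end{equation}
For fixed $(w,c)$, the map $\pi\mapsto\alpha$ is a bijection of $\R$. If $v(w,c)=f(z)$, then
\[
cv_w=f',\quad cv_c=-zf',\quad c^2v_{ww}=f'',\quad c^2v_{wc}=-f'-zf'',\quad c^2v_{cc}=2zf'+z^2f'',
\]
and substitution gives
\begin{equation}\label{eq:M}
\cL^\pi v=\cM^\alpha f:=\beta z^2f''-D+\theta\alpha f'+\tfrac12\alpha^2f'',\qquad\text{where } D:=\la f+(1-\tr z)f'.
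\end{equation}
Where $f''>0$, the equation $\min_\alpha\cM^\alpha f=0$ is therefore
\begin{equation}\label{eq:red}
\beta z^2f''-m\frac{(f')^2}{f''}=D .
\end{equation}
After multiplication by $f''$, this is a quadratic equation for $f''$. Its larger root is
\begin{equation}\label{eq:ode}
f''=\frac{D+\sqrt{D^2+4m\beta z^2(f')^2}}{2\beta z^2}.
\end{equation}
Every solution of \eqref{eq:ode} is convex and satisfies \eqref{eq:red} wherever $f''>0$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:exc}}\label{sec:3}

\subsection{Scheme of the Proofs}\label{sec:3.1}

The argument has five steps.
\begin{itemize}
\item[1.] Construct a decreasing solution $f$ of \eqref{eq:ode} with $f(0)=1$ and $f(\infty)=0$; see Proposition~\ref{prop:exist}.
\item[2.] Under \eqref{eq:H}, read off from the equation that $f''>0$, that the minimizing control grows at most linearly, and that $f''$ is continuous at $0$; see Proposition~\ref{prop:reg}.
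\item[3.] Use It\^o's formula to obtain $\psi(w,c)=f(w/c)$; see Lemmas~\ref{lem:ver} and \ref{lem:fb}.
\item[4.] Prove uniqueness by the maximum principle; see Lemma~\ref{lem:uniq}. Theorem~\ref{thm:main} follows.
\item[5.] When \eqref{eq:H} fails, show that $f$ is affine near $0$ and still gives $\psi$. This is Theorem~\ref{thm:exc}.
\end{itemize}

\subsection{Solution of the Reduced Equation}\label{sec:3.2}

This subsection uses only that $\la,\beta>0$, $m=\theta^2/2\ge0$, and $\tr\in\R$.

\begin{prop}\label{prop:exist}
Equation \eqref{eq:ode} has a solution $f\in\cC^1[0,\infty)\cap\cC^2(0,\infty)$ with $f>0$, $f'<0$, $f(0)=1$, and $f(\infty)=0$.
\end{prop}

\begin{proof}
For $z>0$ and $q\in\R$, define
\[
A(z,q)=\la+(\tr z-1)q,\qquad h(z,q)=\frac{A(z,q)+\sqrt{A(z,q)^2+4m\beta z^2q^2}}{2\beta z^2}.
\]
The function $h$ is locally Lipschitz, because the square root is the Euclidean norm of a smooth map. It is the larger root of $P(x)=\beta z^2x^2-Ax-mq^2$, and the other root is nonpositive. The substitution $f=\exp(-\int_0^zq)$ turns \eqref{eq:ode} into
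\begin{equation}\label{eq:q}
q'=G(z,q):=q^2-h(z,q).
\end{equation}
Set
\[
K=1+\la+m+\frac{\tr^2}{4\beta},\qquad \eps=\frac{\la}{1+\la+|\tr|+2\beta},\qquad \ell(z)=\frac{\eps}{1+z},
\]
so that $0<\ell<1<K$. We claim that
\begin{equation}\label{eq:bar}
G(z,K)>0\quad\text{and}\quad G(z,\ell(z))<\ell'(z)\qquad\text{for all }z>0.
\end{equation}
At $q=K$, we have
\begin{equation}\label{eq:K}
K^{-2}P(K^2)=\beta(zK)^2-\tr zK+K-\la-m\ge1,
\end{equation}
so $K^2>h(z,K)$. At $q=\ell(z)$, we have $A\ge\la-\eps(1+|\tr|)>2\beta\eps$, so
\[
h(z,\ell)\ge\frac{A}{\beta z^2}>\frac{2\eps}{z^2}>\frac{\eps(1+\eps)}{(1+z)^2}=\ell^2-\ell'.
\]
This proves \eqref{eq:bar}.

For each integer $n\ge1$, solve \eqref{eq:q} to the left from $q_n(n)=K$. By \eqref{eq:bar}, as $z$ decreases, the solution cannot leave the region $\ell(z)\le q\le K$ through either edge. It therefore exists on all of $(0,n]$. Solutions do not cross and $q_{n+1}(n)\le K=q_n(n)$, so $q_{n+1}\le q_n$ on $(0,n]$. Hence $q_n$ decreases to a function $q$ on $(0,\infty)$ with $\ell\le q\le K$. Bounded convergence in $q_n(z)=q_n(1)+\int_1^zG(s,q_n(s))\,ds$ shows that $q$ is continuous and solves \eqref{eq:q}.

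Now $f(z)=\exp(-\int_0^zq)$ solves \eqref{eq:ode}, and $e^{-Kz}\le f(z)\le(1+z)^{-\eps}$. Its derivative $f'=-qf$ is nondecreasing with values in $[-K,0)$, so it has a finite negative limit at $0$.
\end{proof}

From now on, $f$ denotes this function, and $D$ is as in \eqref{eq:M}. Since $f>0$ and $f'<0$, the function $f$ is not affine on any half-line. We also note that if $\theta=0$, then \eqref{eq:ode} and the definition of $D$ give
\begin{equation}\label{eq:D}
f''=\frac{D^+}{\beta z^2},\qquad D'=(\la-\tr)f'+\frac{1-\tr z}{\beta z^2}\,D^+ ,
\end{equation}
where $D^+=\max(D,0)$.

\begin{prop}\label{prop:reg}
Assume \eqref{eq:H}. Then:
\begin{itemize}
\item[(i)] $f''>0$ on $(0,\infty)$;
\item[(ii)] $\alpha^*:=-\theta f'/f''$ lies in $\cC^1(0,\infty)$, and $\alpha^*(z)/(1+z)$ is bounded;
\item[(iii)] $f\in\cC^2[0,\infty)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) If $\theta\neq0$, this is immediate from \eqref{eq:ode}. Otherwise $\la\ge\tr$, so $(\la-\tr)f'\le0$. If $D(z_1)\le0$ for some $z_1>0$, then \eqref{eq:D} gives
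\[
D^+(z)\le\int_{z_1}^z\frac{|1-\tr s|}{\beta s^2}\,D^+(s)\,ds,\qquad z\ge z_1 .
\]
By Gronwall's inequality, $D^+=0$ on $[z_1,\infty)$. Then $f$ is affine there, which is impossible.

(ii) By (i), the expression under the square root in \eqref{eq:ode} is positive. Thus $f\in\cC^3(0,\infty)$ and $\alpha^*\in\cC^1(0,\infty)$. If $\theta=0$, then $\alpha^*=0$. If not, let $R=-f'/f''>0$ and divide \eqref{eq:red} by $f'$ to get
\[
mR=1-\tr z+\frac{\beta z^2}{R}+\frac{\la f}{f'}\le1+|\tr|z+\frac{\beta z^2}{R}.
\]
So at each $z$, either $R\le z$ or $mR\le1+(|\tr|+\beta)z$.

(iii) Differentiating \eqref{eq:red} gives
\[
\Big(\beta z^2+m\,(f'/f'')^2\Big)f'''=\big(1-(\tr+2\beta)z\big)f''-(\tr-\la-2m)f'.
\]
For small $z>0$, therefore, $f'''$ has the sign of $f''-k$, where
\[
k(z)=\frac{(\tr-\la-2m)f'(z)}{1-(\tr+2\beta)z}
\]
is continuous at $0$. Given any level $y\ne k(0)$, it follows that near $0$ the function $f''$ can cross $y$ in only one direction, and hence at most once. Thus $f''(0+)$ exists in $[0,\infty]$. If it were infinite, then $f'''>0$ near $0$, which would make $f''$ bounded above near $0$. So the limit is finite.
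\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:3.3}

The next three lemmas follow standard lines. None of them requires \eqref{eq:H}.

\begin{lem}\label{lem:ver}
Let $v\in\cV$ satisfy $\cL^\pi v\ge0$ on $Q^\circ$ for every $\pi\in\R$. Then, for each initial point $(w,c)\in Q^\circ$ and each strategy in $\cA$,
\begin{equation}\label{eq:ver}
\P(\tau_0<\tau_d)=v(w,c)+\E\int_0^{\tau_0}e^{-\la t}\,\cL^{\pi_t}v(W_t,c_t)\,dt .
\end{equation}
In particular, $v\le\psi$.
\end{lem}

\begin{proof}
Let $T_n$ be the first time $t$ at which $(W_t,c_t)\notin(1/n,n)^2$ or $t+\int_0^t\pi_s^2\,ds\ge n$. Then $T_n\uparrow\tau_0$, and It\^o's formula gives
\[
\E\big[e^{-\la T_n}v(W_{T_n},c_{T_n})\big]=v(w,c)+\E\int_0^{T_n}e^{-\la t}\,\cL^{\pi_t}v(W_t,c_t)\,dt .
\]
The random variable on the left tends to $e^{-\la\tau_0}$. On $\{\tau_0<\infty\}$ this is because $v$ is continuous with $v(0,\cdot)=1$, and on $\{\tau_0=\infty\}$ it is because $v$ is bounded. Apply bounded convergence on the left and monotone convergence on the right.
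\end{proof}

\begin{lem}\label{lem:fb}
Let $\alpha$ be locally Lipschitz on $(0,\infty)$, with $\alpha(z)/(1+z)$ bounded, and let
\[
\Pi(w,c)=\big(c\,\alpha(w/c)+b\rho w\big)/\sigma
\]
be the investment that corresponds to it under \eqref{eq:change}. For each initial point in $Q^\circ$, the rule $\pi_t=\Pi(W_t,c_t)$ for $t<\tau_0$, and $\pi_t=0$ afterwards, determines a unique wealth process and an admissible strategy.
\end{lem}

\begin{proof}
The closed-loop equation for $(W,c)$ has locally Lipschitz coefficients on $Q^\circ$. So it has a unique strong solution up to the limit $\zeta$ of the exit times from $(1/n,n)^2$. Since $|\Pi|\le C(w+c)$ for some $C$, the inequalities of Doob and Gronwall give $\E\sup_{t<\zeta\wedge T}(W_t^2+c_t^2)<\infty$ for each finite $T$. Hence the strategy equal to $\Pi(W_t,c_t)$ before $\zeta$ and to $0$ afterwards is admissible. Its wealth process is continuous on $[0,\infty)$, and $c_t$ is continuous and positive, so $\zeta=\tau_0$.
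\end{proof}

\begin{lem}\label{lem:uniq}
Equation \eqref{eq:HJB} has at most one solution in $\cV$.
\end{lem}

\begin{proof}
Let $g(w,c)=\log(1+w/c)+\chi(c)$, where $\chi(c)=\log(c+1/c)$. Then $g\ge0$, and its sublevel sets are compact subsets of $Q$. With $y=\alpha/(1+z)$, we have
\[
\cM^\alpha\log(1+z)\le|\tr|+\theta y-\tfrac12y^2\le|\tr|+m .
\]
Also, $|c\chi'|\le1$ and $c^2\chi''\le2$. Therefore $\cL^\pi g\le C:=|\tr|+m+|a|+b^2$ for every $\pi$.

Let $u,v\in\cV$ be solutions, and let $\delta>0$. The function $u-v-\delta g$ attains its maximum $N$ on $Q$. If $N>0$, it does so at a point of $Q^\circ$, since $u=v$ when $w=0$. At that point the gradient vanishes and the Hessian is negative semidefinite, so for every $\pi$,
\[
\la N\le-\cL^\pi(u-v-\delta g)\le\cL^\pi v+\delta C .
\]
Minimizing over $\pi$ gives $N\le\delta C/\la$, and this bound also holds if $N\le0$. Thus $u-v\le\delta(g+C/\la)$ on $Q$. Let $\delta\downarrow0$, and then exchange $u$ and $v$.
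\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Psi(w,c)=f(w/c)$. By Propositions~\ref{prop:exist} and \ref{prop:reg}, $\Psi$ lies in $\cV$, has the properties listed in (i), and satisfies both boundary conditions. By \eqref{eq:M} and \eqref{eq:red},
\begin{equation}\label{eq:square}
\cL^\pi\Psi=\tfrac12f''(z)\big(\alpha-\alpha^*(z)\big)^2 .
\end{equation}
Hence $\Psi$ solves \eqref{eq:HJB}, and by Lemma~\ref{lem:uniq} it is the only solution in $\cV$. Lemma~\ref{lem:ver} gives $\Psi\le\psi$. Lemma~\ref{lem:fb}, applied to $\alpha^*$, gives an admissible strategy for which the integral in \eqref{eq:ver} vanishes. So $\psi=\Psi$, and this strategy is optimal. By \eqref{eq:square}, its feedback function is the minimizer of the quadratic $\pi\mapsto\cL^\pi\psi$, which is \eqref{eq:pi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exc} and Sharpness of the Statement}\label{sec:3.4}

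Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:exc}]
Here $\tr>\la>0$, and the term $(\la-\tr)f'$ in \eqref{eq:D} is positive. On $I=(0,1/(2\tr)]$ it is at least some $\kappa>0$. Suppose that $D>0$ on $I$. Then $D'\ge\kappa+D/(2\beta z^2)$ on $I$. This gives first $D\ge\kappa z$, then $D'\ge\kappa/(2\beta z)$, and so $D(0+)=-\infty$, a contradiction. Nor can $D\le0$ hold on all of $(0,\infty)$, since $f$ is not affine. Thus $D$ has a zero $z_0>0$.

By \eqref{eq:D}, $D'>0$ at every zero of $D$. Hence $D<0$ on $(0,z_0)$ and $D>0$ on $(z_0,\infty)$. On $(0,z_0]$, we have $f''=0$, and $D'$ is a constant $\gamma>0$. In particular, $f\in\cC^2[0,\infty)$, and \eqref{eq:M} becomes
\begin{equation}\label{eq:exc}
\cM^\alpha f=\gamma\,(z_0-z)^++\tfrac12\alpha^2f''\ge0 .
\end{equation}
All the assertions now follow once we show that $\psi(w,c)=f(w/c)$.

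Lemma~\ref{lem:ver} gives $\psi(w,c)\ge f(w/c)$. For the reverse inequality, use the strategy that Lemma~\ref{lem:fb} associates with $\alpha_n(z)=n(z_0-z)^+$, and write $Z_t=W_t/c_t$. By \eqref{eq:K}, we have $\cM^\alpha e^{-Kz}\ge\frac12\alpha^2K^2e^{-Kz}$ for every $\alpha$. So \eqref{eq:ver}, applied to $v=e^{-Kw/c}$, yields
\[
\E\int_0^{\tau_0}e^{-\la t}\alpha_n(Z_t)^2\,dt\le C_0:=2K^{-2}e^{Kz_0}.
\]
By \eqref{eq:exc}, $\cM^{\alpha_n}f=\gamma\alpha_n/n$. Applying \eqref{eq:ver} to $v=f(w/c)$, and then the Cauchy--Schwarz inequality, we obtain
\[
\psi(w,c)-f(w/c)\le\frac\gamma n\,\E\int_0^{\tau_0}e^{-\la t}\alpha_n(Z_t)\,dt\le\frac\gamma n\sqrt{\frac{C_0}{\la}}\longrightarrow0 .\qedhere
\]
\end{proof}

When $\theta=0$, the control $\alpha$ is a fair bet on the ratio $Z$, and the strategies $\alpha_n$ approximate bold play below $z_0$, in the spirit of Dubins and Savage (1965). The argument of Bayraktar and Young (2011) needs $\theta\ne0$ in its proof of smooth pasting (their Proposition 3.8). For the test function used there, the maximum over the control is of order $\eps$, in their notation. The only unbounded term is then $my_0^2/\eps$, which disappears when $\theta=0$.

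\begin{rem}\label{rem:edge}
Differentiability can fail at $c=0$. Take $a$ so large that $\tr\le-2(\la+m)$; then \eqref{eq:H} holds. The function $u(z)=(1+|\tr|z)^{-1/2}$ satisfies $\cM^\alpha u\ge(|\tr|/2-\la-m/3)u\ge0$. By Lemma~\ref{lem:ver}, $\psi(w,c)\ge\sqrt{c/(c+|\tr|w)}$, whereas $\psi(w,0+)=0$.
\end{rem}

\begin{rem}\label{rem:bdd}
Uniqueness can fail among unbounded functions. Take $\rho=0$, $\mu=r=3$, $a=b=1$, and $\la=4$. Then \eqref{eq:H} holds, and $\cL^\pi v=\cL^0v+\frac12\sigma^2\pi^2v_{ww}$. Section~\ref{sec:3.2}, applied with $(\la,\tr,\beta,m)=(1,1,\frac12,0)$, provides a bounded convex function $\eta$ with $\eta(0)=1$ and $\eta=(z-1)\eta'+\frac12z^2\eta''$. The function $u=wc-c^2+c^2\eta(w/c)$ is convex in $w$, vanishes on both axes, and satisfies $\cL^0u=0$. Thus $\psi+u$ is a second, unbounded, solution of \eqref{eq:HJB}.
\end{rem}

\section{Summary and Conclusions}\label{sec:4}

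We obtained the minimum probability of lifetime ruin from a solution of the first-order equation \eqref{eq:q} that lies between two explicit barriers. Convexity came from the choice of a root, interior smoothness from the differential equation, and the boundary conditions from the barriers. This proves the regularity theorem of Bayraktar and Young under condition \eqref{eq:H}, that is, for all the parameters for which it is true. Their duality with a controller-and-stopper game is a separate result, which we have neither used nor reproved.

{\footnotesize
\section*{References}

\refitem Bai, L. and L. Miao (2026), Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control, preprint, arXiv:2609.15581.

\refitem Bayraktar, E. and V. R. Young (2007), Minimizing the probability of lifetime ruin under borrowing constraints, {\it Insurance: Mathematics and Economics}, 41: 196--221.

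\refitem Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, {\it Finance and Stochastics}, 15: 785--818. All statements and numbering quoted here refer to arXiv:0704.2244, version dated August 27, 2010.

\refitem Bayraktar, E. and Y. Zhang (2015), Minimizing the probability of lifetime ruin under ambiguity aversion, {\it SIAM Journal on Control and Optimization}, 53: 58--90.

\refitem Dubins, L. E. and L. J. Savage (1965), {\it How to Gamble If You Must: Inequalities for Stochastic Processes}, McGraw-Hill, New York.

\refitem Hubbard, J. H. and B. H. West (1991), {\it Differential Equations: A Dynamical Systems Approach, Part I}, Springer-Verlag, New York.

\refitem Krylov, N. V. (1980), {\it Controlled Diffusion Processes}, Springer-Verlag, New York.

\refitem Strulovici, B. and M. Szydlowski (2015), On the smoothness of value functions and the existence of optimal strategies in diffusion models, {\it Journal of Economic Theory}, 159: 1016--1055.

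\refitem Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, {\it North American Actuarial Journal}, 8 (4): 105--126.
\par}

\end{document}
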